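# The Memory Cost of Bootstrapping in Learning Classifier Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

A Learning Classifier System combines its classifiers through mixing weights that enter the prediction non-linearly. Drugowitsch and Barry conjectured that, for this reason, TD(λ) cannot re-evaluate past states without storing the trajectory. We prove this for exact re-evaluation and every λ < 1. We then show that the need for storage belongs to the learning problem itself.

Suppose that the predictions of $K$ classifiers are known, and that some mixing weights, taking at most four values of unrestricted ratio, represent the value function exactly. Values and the variance of returns are bounded, the horizon is $H$, and the learner sees independent on-policy transitions. Then $O(KH\log KH)$ stored transitions suffice for constant accuracy. In contrast, for fixed $\delta\in(0,1)$, large $H$ and $\ln^{10}H\le K\le H$, every learner with $H^{1-\delta}$ bits of memory needs $K^{\Omega(\delta\ln H/\ln\ln H)}$ transitions in the worst case. This bound is unconditional. The single-step version needs only $K$ numbers and polynomially many examples.

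For independent fragments of length $\ell\ll H$, the same bounds hold with $H/\ell$ in place of $H$. A similar separation holds for learning a near-optimal policy from one trajectory of uniformly random actions.

## 1 Introduction

Learning Classifier Systems (LCS) approximate a value function by a population of local models, called classifiers. Where several classifiers match a state, their predictions are averaged with normalised mixing weights. The architecture is linear as long as these weights are fixed, and non-linear once they have to be learned.

Drugowitsch and Barry [7, Sec. 4.3.3] pointed out a consequence for reinforcement learning. With a linear architecture, a few matrices summarise all past experience, and old states can be re-evaluated under new parameters. They conjectured that LCS admit no such summary, and expected slower convergence as a result. Van Seijen et al. [21, Sec. 7.3] later expressed a similar belief about exact backward views for non-linear architectures. Behind the conjecture lies a larger question: if an LCS does not store its experience, can *any* algorithm learn efficiently from bootstrapped targets?

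In this paper we show that, in the worst case, none can. We use a time-invariant population whose individual predictions are known. The mixing weights are free parameters, and some setting with at most four distinct values represents the value function exactly. Values and the variance of returns are bounded. The learner receives independent on-policy fragments of $\ell$ transitions, and we write $\Lambda=1/(1-\gamma^\ell)$ for the horizon measured in fragments. For constant accuracy and $K$ classifiers we prove the following.

- If the problem is single-step, or the fragments exceed the horizon by a logarithmic factor, then $K$ numbers and polynomially many fragments suffice (Theorem 3.1).
- For any $\ell$, a learner that stores its data needs only $O(K\Lambda\log K\Lambda)$ fragments (Theorem 3.2). This learner is not computationally efficient.
- For fixed $\delta\in(0,1)$, large $\Lambda$ and $\ln^{10}\Lambda\le K\le\Lambda$, a learner with $\Lambda^{1-\delta}$ bits needs $K^{\Omega(\delta\ln\Lambda/\ln\ln\Lambda)}$ fragments, however much it computes (Theorem 4.4).

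The last statement is our main result. For any prescribed polynomial in $\Lambda$, it gives a population of polylogarithmic size on which a learner must either exceed that many fragments or keep nearly as many bits as a full replay buffer. The hard problems use mixing weights of very different sizes, which form a default hierarchy in the sense of Holland et al. [14].

Eligibility traces in XCS were tested in [6], and the formal treatment of LCS was continued in [5]. Experience replay is due to Lin [15], and learning without it is studied in [8, 20]. For bounded linear architectures, TD(0) needs only its weight vector and polynomially many transitions [2]. Non-linear TD can diverge [19], but that example concerns one algorithm. The lower bounds for off-policy learning in [9, 22] concern problems that remain hard with unlimited memory. Golowich, Moitra and Rohatgi [13] separate reinforcement learning from regression, using a cryptographic assumption and the difficulty of exploration. Our separation uses neither.

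Unconditional memory bounds for learning were developed by Raz [18] and by Garg, Raz and Tal [12]. They were extended to noisy parities in [11], and the optimal dependence on the noise is the subject of the recent preprints [23, 24]. In those problems supervised learning is already hard. Our task is to make bootstrapping the only source of difficulty.

Section 2 fixes the framework. Section 3 gives the two successful methods and settles the conjecture in its original form. Section 4 proves the lower bound and extends it to control from a single exploratory trajectory.

## 2 The Learning Framework

This section describes the problems, the architecture, and what we mean by a learner with limited memory.

### 2.1 Problem Formulation

A fixed policy induces an irreducible Markov chain on a finite state space, with steady-state distribution $\pi$. In each state, the next state and a reward in $[-1,1]$ are drawn jointly. The discount factor is $\gamma\in[0,1)$ and the horizon is $H=1/(1-\gamma)$.

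The value $V(s)$ is the expected discounted return from state $s$. We assume that this return has variance at most 1 for every $s$. Errors are measured by $\|f\|_D^2=\sum_s\pi(s)f(s)^2$.

### 2.2 LCS Approximation Architecture

There are $K\ge2$ classifiers. Classifier $k$ has a matching function $I_k(s)\in\{0,1\}$ and a prediction $\tilde V_k(s)\in[-1,1]$, which is linear in the features of $s$. Every state is matched by some classifier. As in [7], the overall approximation is

$$
\tilde V_\omega(s)=\frac{\sum_k\omega_kI_k(s)\tilde V_k(s)}{\sum_k\omega_kI_k(s)},\qquad \omega_k>0. \tag{1}
$$

In [7] the weights are $\omega_k=\varepsilon_k^{-\nu}$, where $\varepsilon_k$ is an error estimate. We let a learner set them in any way it likes.

The matching functions and predictions are known to the learner. A problem has *depth* $d$ if $V=\tilde V_\omega$ for some $\omega$ with at most $d$ distinct entries.

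### 2.3 Fragments and Memory

A *fragment* consists of $\ell$ consecutive transitions, starting from a state drawn from $\pi$. Different fragments are independent. The case $\ell=1$ is the usual model of independent on-policy transitions, and larger $\ell$ permits traces of length $\ell$. We set

$$
\beta=\gamma^\ell,\qquad \Lambda=\frac1{1-\beta}.
$$

If $\ell\le H$, then $H/\ell\le\Lambda\le2H/\ell$.

Let $s$ and $s'$ be the first and last state of a fragment, and $R$ its discounted reward. The temporal difference $\Delta=R+\beta V(s')-V(s)$ satisfies

$$
\mathbb E(\Delta\mid s)=0,\qquad \mathbb E\Delta^2\le1-\beta^2\le2/\Lambda. \tag{2}
$$

Indeed, along a stationary trajectory the return minus $V(s)$ equals $\sum_j\beta^j\Delta_j$. Its terms are orthogonal, so its second moment is $\mathbb E\Delta^2/(1-\beta^2)$.

A *learner with $m$ bits* reads the fragments one at a time and keeps one of $2^m$ memory states between them. Its update may be any function of the memory state, the current fragment, the time, and random bits that it can re-read for free. Its output is decoded from the final memory state, and need not have the form (1).

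## 3 Methods for Learning the Mixing Weights

We first show that the mixing weights can be learned if we either avoid bootstrapping or store the data. We then ask whether traces can take the place of the stored data.

### 3.1 Learning from Long Fragments

We use the specialist algorithm of Freund et al. [10], with the product update of [3]. Given $T$ fragments, let $\alpha=1/(8\sqrt T)$, and let $\hat R$ be $R$ clipped to $[-\sqrt T,\sqrt T]$. Starting from $\omega_k=1$, each fragment causes the update

$$
\omega_k\leftarrow\omega_k(1+\alpha g_k),\qquad
g_k=I_k(s)\big(\tilde V_k(s)-\tilde V_\omega(s)\big)\big(\hat R-\tilde V_\omega(s)\big).
$$

After each update, $\ln\omega_k$ is rounded down to a multiple of $1/T$. The output $\hat V$ is the approximation held just before a uniformly chosen update.

**Theorem 3.1.** *This learner uses $O(K\log KT)$ bits. On every problem of depth $d$,*

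$$
\mathbb E\|\hat V-V\|_D^2\le25K^2\tau^{2^{1-d}},\qquad\text{where }\tau=O\!\left(\frac{\ln K}{\sqrt T}+\gamma^\ell\right).
$$

*Proof.* By Eq. (1), $\sum_k\omega_kg_k=0$, so the total weight never exceeds $K$. Also $|\alpha g_k|\le1/2$, which gives the memory bound. Using $\ln(1+x)\ge x-x^2$ and summing over time,

$$
\alpha\sum_t g_{k,t}-\alpha^2\sum_t g_{k,t}^2\le\ln K+1 .
$$

Eq. (2) gives $\mathbb ER^2\le9$. Hence $\mathbb Eg_{k,t}^2\le64$ and $\mathbb E|R-\hat R|\le9/\sqrt T$. Moreover $|\mathbb E(R\mid s)-V(s)|\le\beta$. With $e=V-\hat V$, and expectations over both $\hat V$ and $s\sim\pi$, we obtain

$$
\mathbb E\big(I_k(\tilde V_k-\hat V)\,e\big)\le\tau\qquad\text{for all }k. \tag{3}
$$

Let $V=\tilde V_{\omega^*}$, where $\omega^*$ takes values among $W_1>\dots>W_d$. Let $X_l$ be the set of states whose largest matching weight is $W_l$. Let $\mathcal E_l$ be the expectation of $e^2$ times the indicator of $X_1\cup\dots\cup X_l$.

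Multiply Eq. (3) by $\omega_k^*/W_l$ and sum over the classifiers with $\omega_k^*\le W_l$. On $X_l\cup\dots\cup X_d$ this sum includes all matching classifiers, so the integrand is $e^2\sum_k\omega^*_kI_k/W_l$. This is non-negative, and at least $e^2$ on $X_l$. On the other states the integrand is at least $-2K|e|$. Since $\mathcal E_{l-1}\le4$,

$$
\mathcal E_l\le\mathcal E_{l-1}+K\tau+2K\sqrt{\mathcal E_{l-1}}\le K\tau+4K\sqrt{\mathcal E_{l-1}} .
$$

For $\tau\le1$ the claim follows by induction from $\mathcal E_0=0$. For $\tau>1$ it is trivial. □

At fixed depth, accuracy $\epsilon$ therefore takes polynomially many fragments in $K$ and $1/\epsilon$, provided that $\gamma=0$ or that $\ell$ is a sufficiently large multiple of $H\ln(K/\epsilon)$.

### 3.2 Learning with Replay

With short fragments we have to bootstrap. We test Bellman residuals against auxiliary functions, in the spirit of [1], and compare candidates by medians of means [16].

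**Theorem 3.2.** *For every $\ell$ and $\epsilon\in(0,1]$, there is a learner that achieves $\|\hat V-V\|_D\le\epsilon$ with probability at least $0.9$, on every problem of any depth, from*

$$
O\big(K\Lambda\epsilon^{-4}\log(K\Lambda/\epsilon)\big)
$$

*fragments. It stores $O(K\log(2\ell\Lambda/\epsilon))$ bits of each fragment.*

*Proof.* Let $\varsigma=\epsilon^2/(100\Lambda)$. We first discretise Eq. (1). Sort the numbers $\ln\omega_k$, and shrink every gap larger than $\ln(8K^2/\varsigma)$ to that size. Each such step changes $\tilde V_\omega$ by at most $\varsigma/(2K)$. Then shift the smallest number to zero and round to multiples of $\varsigma/8$, which changes $\tilde V_\omega$ by at most $\varsigma/4$. This gives a finite set $\mathcal F$ with $\ln|\mathcal F|=O(K\log(K/\varsigma))$. Some $f^*\in\mathcal F$ is uniformly within $\varsigma$ of $V$.

For $f,g\in\mathcal F$ define

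$$
Z_{f,g}=\big(g(s)-f(s)\big)\big(R+\beta f(s')-f(s)\big).
$$

Estimate $\mathbb EZ_{f,g}$ by the median of $O(\ln|\mathcal F|)$ means, each over $O(\Lambda/\epsilon^4)$ fragments. Output any $f$ whose estimates are at most $50\varsigma$ for all $g$.

For $e=V-f$, put $\mathcal E=\mathbb E\big(e(s)(e(s)-\beta e(s'))\big)$. Both $s$ and $s'$ have distribution $\pi$, so

$$
\mathcal E\ge\|e\|_D^2/\Lambda,\qquad \mathbb E\big(e(s)-\beta e(s')\big)^2\le2\mathcal E .
$$

The second factor of $Z_{f,g}$ is $\Delta+e(s)-\beta e(s')$. By Eq. (2), $\mathbb EZ_{f,g}^2\le16(1/\Lambda+\mathcal E)$.

For $f=f^*$, the mean of $Z_{f,g}$ is at most $4\varsigma$ and its second moment is at most $32/\Lambda$. If instead $\|e\|_D>\epsilon$, then $\mathcal E\ge100\varsigma$. In that case $Z_{f,f^*}$ has mean at least $\mathcal E-4\varsigma$ and second moment at most $32\mathcal E/\epsilon^2$.

By Chebyshev's inequality, each group mean is, with probability at least $3/4$, accurate to $10\varsigma$ in the first case and to $\mathcal E/10$ in the second. With probability $0.9$, all these medians are equally accurate. Then $f^*$ is accepted, and every $f$ with error above $\epsilon$ is rejected.

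The margins allow a further error of $\varsigma$ in each $Z_{f,g}$. It is therefore enough to store the match sets at $s$ and $s'$, together with the predictions and $R$ to a precision of order $\varsigma/\ell$. □

### 3.3 Can Traces Re-evaluate the Past?

The last method evaluates old transitions under new mixing weights, which is the operation discussed in [7, Sec. 4.3.3]. For a trajectory $s_0,\dots,s_t$, the re-evaluated λ-return of $s_i$, with $i<t$, is

$$
\tilde V_\omega(s_i)+\sum_{j=i}^{t-1}(\gamma\lambda)^{j-i}\big(r_j+\gamma\tilde V_\omega(s_{j+1})-\tilde V_\omega(s_j)\big). \tag{4}
$$

An *exact summary* is a function of the trajectory from which, for every $\omega$, we can recover each classifier's least-squares fit to these returns.

**Theorem 3.3.** *Let $\gamma>0$, $0\le\lambda<1$ and $t\le2^{K-1}$. There are $K$ averaging classifiers for which every exact summary needs at least $t(K-1-\log_2t)$ bits in the worst case. For $\lambda=1$, every population has an exact summary consisting of the last state and a fixed number of real numbers.*

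*Proof.* Let the states be $x\in\{0,1\}^{K-1}$, let every transition be possible, and let all rewards be zero. Classifier $k<K$ matches if $x_k=1$ and predicts 0. Classifier $K$ matches everywhere and predicts 1. Its least-squares fit is the mean of the returns (4).

With $S_i=\sum_{j=0}^i(\gamma\lambda)^j$, the sum of these returns is

$$
\gamma(1-\lambda)\sum_{i=1}^{t-1}S_{i-1}\tilde V_\omega(s_i)+\gamma S_{t-1}\tilde V_\omega(s_t).
$$

This is the integral of $\tilde V_\omega$ against a measure whose support is $\{s_1,\dots,s_t\}$.

Keep $\omega_K=1$, and let the other weights tend to infinity on a set $J$ and to zero outside it. Then $\tilde V_\omega$ tends to $\prod_{k\in J}(1-x_k)$. These products span all functions of $x$, so the summary determines the measure and its support. There are at least $(2^{K-1}/t)^t$ possible supports.

For $\lambda=1$, Eq. (4) reduces to the discounted rewards plus $\gamma^{t-i}\tilde V_\omega(s_t)$. With features $\phi$, classifier $k$ then needs only its Gram matrix, the sum of its matched features weighted by these rewards, and the trace $\sum_{i<t}\gamma^{t-i}I_k(s_i)\phi(s_i)$. □

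This confirms the conjecture for $\lambda<1$. It leaves open whether an approximate summary, or an entirely different algorithm, could do as well as replay.

## 4 Learning without Replay

We now exclude all such algorithms. We first show that a small memory cannot accumulate weak, mutually orthogonal signals. We then build problems in which the mixing weights reveal themselves only through such signals.

### 4.1 Weak Signals in a Small Memory

The following lemma belongs to the line of work [11, 12, 18, 23, 24], and the idea of truncating the computation comes from [12]. We do not claim the quadratic dependence on the signal strength as new. We give a direct proof of the form we need, in which observations need not be labelled examples.

**Lemma 4.1.** *Let $Q$ be a distribution on a finite set, and let $P_\theta=(1+f_\theta)Q$, for $\theta\in\Theta$, be $N$ distributions. Suppose that $|f_\theta|\le\eta\le1$, and that $\mathbb E_Qf_\theta f_{\theta'}=0$ for $\theta\ne\theta'$. If*

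$$
m+\log_2N\le\frac1{16\eta^2},\qquad T\le\frac{N^{1/10}}{10},
$$

*then a learner with $m$ bits identifies a uniformly chosen $\theta$ from $T$ independent samples of $P_\theta$ with probability at most $0.12+2/\sqrt N$.*

*Proof.* By fixing the random bits we may assume that the learner is deterministic. Let $z_t$ be the samples and $v_t$ the memory states. Expectations are under $Q$ unless marked otherwise.

Give $\mathbb R^\Theta$ the inner product $\langle w,w'\rangle=N^{-1}\sum_\theta w_\theta w'_\theta$. Products of vectors and inequalities between them are coordinatewise. Put $\kappa=N^{-1/2}$, so that $\kappa T^5\le10^{-5}$. For every vector $w$ and scalar function $\rho$, orthogonality and Bessel's inequality give

$$
\mathbb E\langle w,f(z)\rangle^2\le\kappa^2\|w\|^2,\qquad
\|\mathbb E(\rho(z)f(z))\|^2\le\kappa^2\,\mathbb E\rho(z)^2. \tag{5}
$$

*Truncated likelihoods.* Let $L_0=1$, and define

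$$
\bar L_t=\mathbb E\big(L_{t-1}(1+f(z_t))\mid v_t\big),\qquad
L_t=\begin{cases}\min(\bar L_t,10T)&\text{if }\|\bar L_t\|\le2,\\0&\text{otherwise.}\end{cases}
$$

These are non-negative functions of $v_t$, and $\bar L_t\le20T$. Let $X_i=L_{i-1}f(z_i)$, so that $\|X_i\|\le2\eta$. Induction on $t$ gives

$$
Q(v_t=v)\,L_{t,\theta}(v)\le P_\theta(v_t=v),\qquad
\bar L_t\le1+\mathbb E\Big(\sum_{i\le t}X_i\Bigm|v_t\Big). \tag{6}
$$

The second inequality uses that, given $v_{t-1}$, the state $v_t$ is independent of $z_1,\dots,z_{t-1}$.

*Conditioning on a memory state.* Fix $t$ and a value $v$ with $Q(v_t=v)>0$. Write $\mathbb E^v$ for expectation given $v_t=v$. Under this conditioning, the density of $z_i$ given the earlier samples, relative to $Q$, is

$$
\rho_i=\frac{Q(v_t=v\mid z_1,\dots,z_i)}{Q(v_t=v\mid z_1,\dots,z_{i-1})}.
$$

Let $J=\{i\le t:\rho_i>e^2\}$. The function $x\ln x-x+1$ is non-negative, and is at least $x$ for $x>e^2$. So the conditional probability that $i\in J$ is at most $\mathbb E^v\ln\rho_i$. The product of the $\rho_i$ telescopes, and hence

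$$
\mathbb E^v|J|\le\ln\big(1/Q(v_t=v)\big).
$$

Given the earlier samples, $\rho_i1_{\{\rho_i\le e^2\}}$ has second moment at most $e^2$ under $Q$. By Eq. (5), the indices outside $J$ therefore contribute

$$
\Big\|\mathbb E^v\sum_{i\le t,\ i\notin J}X_i\Big\|\le T\cdot10T\cdot e\kappa\le\tfrac14 .
$$

For the other indices let $Z=2\sum_{i<j\le T}|\langle X_i,X_j\rangle|$. Jensen's inequality gives

$$
\Big\|\mathbb E^v\sum_{i\in J}X_i\Big\|^2\le4\eta^2\ln\big(1/Q(v_t=v)\big)+\mathbb E^vZ .
$$

If $Q(v_t=v)\ge2^{-m}/N$ and $\mathbb E^vZ\le1/4$, Eq. (6) now yields $\|\bar L_t\|\le1+\frac14+\sqrt{1/2}<2$.

The first condition fails with probability at most $1/N$. For the second, apply Eq. (5) to $w=X_iL_{j-1}$, conditionally on the samples before $z_j$. This gives $\mathbb E|\langle X_i,X_j\rangle|\le20\kappa T$, so $\mathbb EZ\le20\kappa T^3$. By Markov's inequality,

$$
Q(\|\bar L_t\|>2)\le81\kappa T^3 .
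$$

*The mass lost by truncation.* We have $\mathbb E\langle\bar L_t,1\rangle=\mathbb E\langle L_{t-1},1\rangle$. Since $(x-10T)_+\le x^2/(40T)$, taking the minimum loses at most $1/(10T)$ per step. Setting $L_t$ to zero loses at most $20T\cdot81\kappa T^3$ per step. Hence

$$
\mathbb E\langle L_T,1\rangle\ge0.9-1620\kappa T^5\ge0.88 .
$$

By the first part of Eq. (6), the guess $\hat\theta$ is right with probability at most $0.12+N^{-1}\mathbb EL_{T,\hat\theta}$. Every coordinate of $L_T$ is at most $2\sqrt N$, which completes the proof. □

### 4.2 A Default Hierarchy

Fix $\delta\in(0,1)$. From now on $\Lambda$ is sufficiently large in terms of $\delta$, and $\ln^{10}\Lambda\le K\le\Lambda$. The constants in $O(\cdot)$ are absolute. Set

$$
p=\Big\lfloor\frac{\delta\ln\Lambda}{4\ln\ln\Lambda}\Big\rfloor,\qquad
n=\lceil5\sqrt\Lambda\rceil,\qquad h=\frac1{2n},\qquad b=\ln^2\Lambda .
$$

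Choose a prime $q\in[K^{1/4},2K^{1/4}]$. Then $2p^2\le q$, $(p^2q+1)^2\le K$ and $(3p)^p\le\Lambda^{\delta/4}$. We first construct a chain with discount factor $\beta$, and later stretch each of its transitions to $\ell$ steps.

#### 4.2.1 States and Secrets

Let $Y$ be the tree formed from $p$ copies of the path $-n,\dots,n$ by identifying their midpoints. A vertex at height $z$ has *amplitude* $a=hz\in[-\frac12,\frac12]$. We call the ends of the paths *tips*.

Take $2p^2$ distinct elements of $\mathbb F_q$, called *positions*. Divide them into blocks $(1,j)$ and $(2,j)$, for $j=1,\dots,p$, each of size $p$. The first index is the *side* of the block.

A state is $(x,y)$, where $y=(y_1,y_2)\in Y^2$, and $x$ has one bit $x_{l,v}$ for every position $l$ and every $v\in\mathbb F_q$. In the steady state these bits will be independent, each equal to 1 with probability $1/p$.

A *secret* $\theta$ is a polynomial of degree less than $p$ over $\mathbb F_q$, and its *secret bits* are the $x_{l,\theta(l)}$. As in the designs of [17], there are $q^p$ secrets, and any two share fewer than $p$ bits.

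Let $G_{1j}$ be the indicator that all secret bits of block $(1,j)$ are zero. Let $U_1(y_1)=a(y_1)G_{1j}$ for $y_1$ on path $j$, and define $G_{2j}$ and $U_2$ in the same way. Our value function will be very close to

$$
V^\circ(x,y)=U_1(y_1)+U_2(y_2).
$$

#### 4.2.2 The Population

A bit of block $(1,j)$ is *raised* if it equals 1 and $y_1$ lies on path $j$, away from the centre. The same definition applies to side 2 and $y_2$.

A classifier names at most one bit on each side, and matches when all the bits it names are raised. It predicts the sum of the amplitudes of the sides on which it names no bit. There are $(p^2q+1)^2$ such classifiers, all linear in the two features $a(y_1)$ and $a(y_2)$. We fill the population up to $K$ with copies of the classifier that names nothing. The population does not depend on $\theta$.

Let $W=Ke^b/h$. A classifier that names a non-secret bit gets weight 1. Any other gets weight $W$, $W^2$ or $W^3$, according to whether it names zero, one or two bits. Let $V_\theta$ be the resulting mixture (1). In every state, the matching classifiers of largest weight predict $V^\circ$. Therefore

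$$
|V_\theta-V^\circ|\le2K/W=2he^{-b}. \tag{7}
$$

#### 4.2.3 Hidden Functions

We call a function of the secret bits *hidden* if it is orthogonal to every function of fewer than $p$ of them. We write $f\equiv g$ if $f-g$ is hidden. Hiding a signal from low-order statistics is a standard device in lower bounds for learning; see, for example, [4].

We use two kinds of hidden function. First, for each block let $\chi=\prod(1-p\,x_{l,\theta(l)})$, where the product runs over its positions. The factors are independent and have mean zero. Hence:

**(H1)** $\chi G=G$, and $\chi$ times any function of the other blocks is hidden.

Second, let $g_0=(1-1/p)^p\ge1/4$ be the mean of each $G$, and put $\mu_{2i}=g_0^{-1}\prod_{l<i}(1-G_{2l}/g_0)$. This does not involve block $(2,i)$, and

$$
\sum_i\mu_{2i}G_{2i}=1-\prod_i(1-G_{2i}/g_0).
$$

Any set of fewer than $p$ bits misses one of the $p$ blocks in this product. Hence:

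**(H2)** $f\sum_i\mu_{2i}G_{2i}\equiv f$ for every function $f$ of the secret bits on side 1.

The same holds with the sides exchanged. Note that $|\chi|\le p^p$ and $|\mu_{2i}|\le4\cdot3^{p-1}$.

### 4.3 Hidden Circulations

Once the value function and the transitions are chosen, Bellman's Equation determines the mean reward. Under a plain random walk on $Y^2$, this reward would expose the secret bits one by one. We will add a weak circulation that is hidden itself and also makes the reward hidden.

#### 4.3.1 The Underlying Walk

Orient the edges $e=(e^-,e^+)$ of $Y$ towards increasing height. For a vertex function $U$ and an edge function $J$, define

$$
\nabla U(e)=U(e^+)-U(e^-),\qquad
\operatorname{div}J(y)=\sum_{e^-=y}J(e)-\sum_{e^+=y}J(e),\qquad
\overline J(y)=\tfrac12\sum_{e\ni y}J(e).
$$

In particular, $\nabla U_1=hG_{1j}$ on path $j$.

Let $\varphi(a)=(1+e^{-b}\cosh4ba)^{-1}$. This function is even and decreases in $|a|$. It is at least $1/2$ for $|a|\le1/4$, and at most $2e^{-b}$ at $|a|=1/2$. Also $|\varphi'|\le4b\varphi$ and $|\varphi''|\le48b^2\varphi$. Since $bh\le1$, its values at neighbouring vertices differ by at most a constant factor.

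Let $\Phi(y)$ be proportional to $\varphi(a(y))$. Put $c_j(e)=\frac12(\Phi(e^-)+\Phi(e^+))$ on path $j$, and $c_j=0$ elsewhere. Scale $\Phi$ so that $\sum_ec_j(e)=1$; the scaling factor is of order $h$. Finally, let

$$
c=\frac1p\sum_jc_j,\qquad u_j=\overline{c_j},\qquad u=\overline c .
$$

Both $u_j$ and $u$ are probability distributions on $Y$, and $u_j\le pu$.

Define symmetric weights $M(y,y')$ on $Y^2$ as follows. The edge between $(e^-,y_2)$ and $(e^+,y_2)$ has weight $c(e)u(y_2)/4$, multiplied by $1/h$ if $y_2$ is a tip. Edges in the second coordinate are weighted symmetrically. Let $M(y)=\sum_{y'}M(y,y')$.

The *rim* consists of the points at which some coordinate is a tip. Off the rim, $M(y)=u(y_1)u(y_2)$. The tips have $u$-mass $O(he^{-b})$, so the rim has total weight $O(e^{-b})$.

#### 4.3.2 Cancelling the Visible Reward

A *circulation* is an antisymmetric matrix $F(y,y')$ with zero row sums. For any matrix $F$ we write

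$$
\mathcal D_FV(y)=\sum_{y'}F(y,y')\big(V(y')-V(y)\big).
$$

Let $\gamma_0=\beta(1-h^2)$, so that $1-\gamma_0=O(h^2)$.

**Lemma 4.2.** *There is a circulation $F$, depending on the secret bits, and a number $\eta_0=O(p^3(3p)^pb^2h)$ with the following properties.*

*(a) Every entry of $F$ is hidden, and $|F(y,y')|\le\eta_0M(y,y')$.*

*(b) At every $y$ off the rim, the function*

$$
r^\circ=(1-\gamma_0)V^\circ-\gamma_0\,\mathcal D_{M+F}V^\circ/M(y)
$$

*is hidden, and $|r^\circ|\le2\eta_0h$.*

*Proof.* Off the rim, the contribution of the walk alone is

$$
(1-\gamma_0)M(y)V^\circ-\gamma_0\mathcal D_MV^\circ
=\sum_jG_{1j}\sigma_j(y_1)u(y_2)+\sum_jG_{2j}u(y_1)\sigma_j(y_2), \tag{8}
$$

where

$$
\sigma_j=\frac1p\Big((1-\gamma_0)\,a\,u_j-\frac{\gamma_0h}4\operatorname{div}c_j\Big).
$$

We have to cancel Eq. (8) up to hidden terms.

*Three edge functions.* Let $a_e$ be the amplitude at the midpoint of $e$. On path $j$ define

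$$
A_j=\frac1p\Big((1-\gamma_0)a_ec_j-\frac h4\nabla\Phi\Big),
$$

and let $A_j=0$ elsewhere. We have $\overline{a_ec_j}=au_j+\frac h4\operatorname{div}c_j$. Away from the tips, the average of $\nabla\Phi$ along path $j$ equals $\operatorname{div}c_j$. Thus $\overline{A_j}=\sigma_j$ away from the tips.

The function $\sigma_j$ is odd along path $j$, so it sums to zero, and so does $u-u_j$. As $Y$ is a tree, there are unique edge functions with

$$
\operatorname{div}E_j=\sigma_j,\qquad \operatorname{div}B_j=u-u_j .
$$

Their sizes are as follows.

| $J$ | $\lvert J\rvert/c$ on all edges | $\lvert\operatorname{div}J\rvert/u$ away from the tips |
|---|---|---|
| $A_j$ | $O(bh^2)$ | $O(b^2h^3)$ |
| $c_j$ | $O(p)$ | $O(pbh)$ |
| $E_j$ | $O(bh)$ | $O(bh^2)$ |
| $B_j$ | $O(p/h)$ | $O(p)$ |

The first two rows and the last column follow from the bounds on $\varphi'$ and $\varphi''$, together with $\operatorname{div}(a_ec_j)=a\operatorname{div}c_j+hu_j$.

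For the other two entries, note that $J(e)$ is, up to sign, the sum of $\operatorname{div}J$ over the vertices beyond $e$ as seen from the centre. There are at most $n$ of these, and each has $u\le c(e)$. The one tip among them has $|\sigma_j|=O(hu)$. At a tip, $|\operatorname{div}J|/u=2|J|/c$, so the last column holds there with an additional factor $1/h$.

*The circulation.* Given edge functions $J$ and $J'$, let $\Gamma(J,J')$ be the antisymmetric matrix that has

- the entry $J(e)\operatorname{div}J'(y_2)$ from $(e^-,y_2)$ to $(e^+,y_2)$;
- the entry $-\operatorname{div}J(y_1)J'(e)$ from $(y_1,e^-)$ to $(y_1,e^+)$.

The two kinds of entry contribute $\pm\operatorname{div}J(y_1)\operatorname{div}J'(y_2)$ to a row sum, so this is a circulation. Directly from the definitions,

$$
\mathcal D_{\Gamma(J,J')}V^\circ
=2\,\overline{J\nabla U_1}(y_1)\operatorname{div}J'(y_2)-2\operatorname{div}J(y_1)\,\overline{J'\nabla U_2}(y_2). \tag{9}
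$$

Set

$$
F_1=\frac1{2h\gamma_0}\sum_{i,j}\mu_{2i}\Big(\chi_{1j}G_{2i}\,\Gamma(A_j,B_i)-G_{1j}\chi_{2i}\,\Gamma(E_j,c_i)\Big).
$$

Let $F_2$ be the same with sides and coordinates exchanged, and let $F=F_1+F_2$.

Every coefficient is hidden by (H1). By the table, each $\Gamma$ in the sum is entrywise $O(pb^2h^2)M$. The factor $1/h$ that is lost at the tips is matched by the one in $M$. This proves (a).

*The cancellation.* Let $y$ be off the rim, and apply Eq. (9) to the two terms of $F_1$.

For $\Gamma(A_j,B_i)$, the second part of Eq. (9) depends only on side 2, so the factor $\chi_{1j}$ hides it. Since $\chi_{1j}G_{1j}=G_{1j}$,

$$
\mu_{2i}\chi_{1j}G_{2i}\,\mathcal D_{\Gamma(A_j,B_i)}V^\circ
\equiv2h\,G_{1j}\mu_{2i}G_{2i}\,\sigma_j(y_1)\,(u-u_i)(y_2).
$$

For $\Gamma(E_j,c_i)$, the first part of Eq. (9) depends only on side 1, so $\chi_{2i}$ hides it. Hence

$$
-\mu_{2i}G_{1j}\chi_{2i}\,\mathcal D_{\Gamma(E_j,c_i)}V^\circ
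\equiv2h\,G_{1j}\mu_{2i}G_{2i}\,\sigma_j(y_1)\,u_i(y_2).
$$

Adding these, summing over $i$ and $j$, and using (H2), we obtain

$$
\gamma_0\mathcal D_{F_1}V^\circ\equiv\sum_jG_{1j}\sigma_j(y_1)u(y_2).
$$

This is the first sum in Eq. (8), and $F_2$ gives the second. So $r^\circ$ is hidden.

Finally, Eq. (8) is $O(pbh^2)M(y)$, and $V^\circ$ changes by at most $h$ along an edge. With a large enough constant in $\eta_0$, this gives $|r^\circ|\le2\eta_0h$. □

The two terms of $F_1$ have a simple reading. Up to hidden terms, (H2) splits the residual of side 1 into $p$ pieces, and piece $i$ occurs only where $G_{2i}=1$. The first term carries that piece to path $i$ of side 2. There the second term cancels its positive half against its negative half.

### 4.4 The Lower Bound

We can now define the problems. Let $\pi$ draw the bits as in Section 4.2.1 and, independently, draw $y$ with probability proportional to $M(y)$. Let $-s$ denote the state $s$ with both heights negated. This reflection preserves $\pi$ and negates $V_\theta$ and $V^\circ$, so both have mean zero.

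The *reference transition* from $s=(x,y)$ is as follows. With probability $h^2$ the state is redrawn from $\pi$. Otherwise it moves to $(x,y')$ with probability $M(y,y')/M(y)$. The reward is $4h\zeta$, where $\zeta$ is an independent uniform sign.

For the secret $\theta$, multiply the probability of each outcome by $1+f_\theta$, where

$$
f_\theta=1_{\text{move}}\frac{F(y,y')}{M(y,y')}+\frac{\zeta\,r(s)}{4h},\qquad
r=(1-\gamma_0)V_\theta-\gamma_0\frac{\mathcal D_{M+F}V_\theta}{M(y)}. \tag{10}
$$

To obtain the discount factor $\gamma$, add a clock $\iota\in\{0,\dots,\ell-1\}$ to the state. While $\iota>0$, a step only decreases the clock and gives no reward. At $\iota=0$ the above transition takes place and the clock is set to $\ell-1$. We multiply both features, and hence $V_\theta$, by $\gamma^\iota$, and extend $\pi$ by a uniform clock.

**Lemma 4.3.** *These problems have the following properties.*

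*(a) Problem $\theta$ satisfies the assumptions of Section 2, has depth 4, and has value function $V_\theta$ and steady-state distribution $\pi$.*

*(b) There is an absolute constant $c_0\in(0,1)$ such that, for $\theta\ne\theta'$, the states with $V_\theta\ge1/20$ and $V_{\theta'}\le-1/20$ have probability at least $c_0$.*

*(c) A learner with $\Lambda^{1-\delta}$ bits and at most*

$$
T_0=K^{\delta\ln\Lambda/(200\ln\ln\Lambda)}
$$

*fragments identifies a uniformly chosen $\theta$ with probability at most $1/5$.*

*Proof.* (a) Consider first the chain without the clock. Everywhere $|r^\circ|\le h+O(h^2)$, and Eq. (7) gives $|r-r^\circ|\le4he^{-b}$. So $|r|\le2h$ and $1+f_\theta>0$. Given $s$, the function $f_\theta$ has mean zero, so Eq. (10) defines a transition law.

Moves now follow $M+F$. As $M$ is symmetric and $F$ is a circulation, $\pi$ is stationary. The redraws make the chain irreducible. The mean reward is $r(s)$, and since $V_\theta$ has mean zero, this equals $V_\theta(s)-\beta\,\mathbb E(V_\theta(s')\mid s)$. Thus $V_\theta$ solves Bellman's Equation.

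The temporal difference is at most $6h$ in size on a move, and at most 3 on a redraw. The return therefore has variance at most $45h^2/(1-\beta^2)\le1$. The clock only multiplies returns by $\gamma^\iota$.

(b) The two secrets share fewer than $p$ bits, so in all blocks but at most one they share at most half of the bits. In each such block, $G=1$ for a prescribed one of the secrets and $G=0$ for the other with probability at least $\frac14(1-e^{-1/2})$.

With constant probability, $y_1$ and $y_2$ lie on paths of such blocks, with $a(y_1)\ge1/8$ and $a(y_2)\le-1/8$. With a further constant probability, $V^\circ$ then equals $a(y_1)$ for $\theta$ and $a(y_2)$ for $\theta'$. The claim follows from Eq. (7) and $\gamma^\iota\ge1/2$.

(c) A fragment contains exactly one transition with $\iota=0$, and can be generated from that transition and a random clock. We may therefore give the learner the transition itself, and also tell it whether a redraw occurred. Let $Q$ be the reference distribution of this observation.

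Let $f_\theta^\circ$ be Eq. (10) with $r$ replaced by $r^\circ$ off the rim, and by zero on it. The distributions $(1+f_\theta)Q$ and $(1+f_\theta^\circ)Q$ differ by $O(e^{-b})$ in total variation. Since $\ln T_0\le b/200$, this replacement changes the probability of success by $o(1)$.

Under $Q$, the bits $x$ are independent of $y$, $y'$, $\zeta$ and the type of the transition. For every value of these, $f_\theta^\circ$ is hidden by Lemma 4.2. Given the secret bits of $\theta$, the conditional mean of $f^\circ_{\theta'}$ depends on fewer than $p$ of them. Hence $\mathbb E_Qf_\theta^\circ f_{\theta'}^\circ=0$ for $\theta\ne\theta'$.

Furthermore, $|f^\circ_\theta|\le2\eta_0\le\eta$, where $\eta=\Lambda^{\delta/3-1/2}$. With $N=q^p$ we have

$$
\Lambda^{1-\delta}+\log_2N\le\frac1{16\eta^2},\qquad
T_0\le\frac{K^{p/40}}{10}\le\frac{N^{1/10}}{10}.
$$

Lemma 4.1 now bounds the probability of success by $0.12+o(1)\le1/5$. □

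With $\epsilon_0=c_0/50$, this gives our main result.

**Theorem 4.4.** *There is an absolute constant $\epsilon_0>0$ with the following property. Let $\delta\in(0,1)$, let $\Lambda=1/(1-\gamma^\ell)$ be sufficiently large in terms of $\delta$, and let $\ln^{10}\Lambda\le K\le\Lambda$. There is a population of $K$ classifiers with two features, and a family of problems of depth 4, such that every learner with at most $\Lambda^{1-\delta}$ bits and at most*

$$
K^{\delta\ln\Lambda/(200\ln\ln\Lambda)}
$$

*fragments has $\|\hat V-V\|_D>\epsilon_0$ with probability at least $4/5$ on some problem of the family.*

*Proof.* By Lemma 4.3(b), $\|V_\theta-V_{\theta'}\|_D\ge\sqrt{c_0}/10>2\epsilon_0$ for distinct secrets. An output within $\epsilon_0$ of $V_\theta$ therefore identifies $\theta$, and Lemma 4.3(c) applies. □

To compare this with Theorem 3.2, fix any $\xi\ge1$ and take

$$
K=\big\lceil(\ln\Lambda)^{200\xi/\delta}\big\rceil . \tag{11}
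$$

A learner with $\Lambda^{1-\delta}$ bits then fails even after $\Lambda^\xi$ fragments. Replay succeeds with $\Lambda^{1+o(1)}$ fragments and, if $\ell$ is at most polynomial in $\Lambda$, with $\Lambda^{1+o(1)}$ bits. The exponent of the memory bound is thus optimal. In this sense, memory times fragment length has to be about the horizon.

### 4.5 What about a Single Trajectory?

XCS is commonly trained by Q-Learning on a trajectory of random actions. Such a trajectory follows the optimal policy only for short stretches, so the lower bound carries over. In this setting the learner reads one transition at a time, and we judge a policy by its expected return from the initial distribution.

**Theorem 4.5.** *Fix $\delta\in(0,1)$ and $\xi\ge1$, and let $H$ be sufficiently large. There is a family of Markov Decision Processes with two actions and rewards in $[-2,1]$, whose optimal Q-functions are all exact mixtures of one population of $(\ln H)^{O(\xi/\delta)}$ classifiers. From a single trajectory of uniformly random actions:*

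*(a) some learner finds an $\epsilon_0$-optimal policy with probability at least $3/4$ on every member, using $H^{1+o(1)}$ steps and bits;*

*(b) every learner with $H^{1-\delta}$ bits and $H^\xi$ steps fails to do so with probability at least $3/4$ on some member.*

*Proof.* Let $\ell=\lceil\ln^2H\rceil$, so that $\Lambda=H^{1-o(1)}$. Take the problems of Lemma 4.3 for $\delta/2$, with $K$ given by Eq. (11) for $\delta/2$ and $2\xi$.

For every state $s$ add an *entry state* $\hat s$, in which the two actions lead, without reward, to $s$ and to $-s$. The process starts in $\hat s$ with $s\sim\pi$. In an original state, one action *continues* the chain. The other *restarts* from the initial distribution, with reward $-2$.

Restarting is worth at most $-1$, so continuing is optimal. The optimal Q-values are $V_\theta(s)$ for continuing, $\pm\gamma V_\theta(s)$ in entry states, and $-2+\gamma^2\mathbb E_\pi|V_\theta|$ for restarting. The first two are represented by our population, with the features multiplied by $\pm\gamma$ in entry states. The last is the same for all $\theta$ by symmetry, and takes one further classifier.

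(a) After an entry state, the next state has distribution $\pi$, independently of the earlier rounds. It is continued with probability $1/2$, and a round lasts three steps on average. With high probability, a constant fraction of the steps thus provides independent on-policy transitions. Theorem 3.2, for fragments of length one, finds $\hat V$ within $\epsilon_0/2$ of $V_\theta$. The policy that enters according to the sign of $\hat V$, and then always continues, loses at most $2\|\hat V-V_\theta\|_D\le\epsilon_0$.

(b) Except with probability $H^\xi2^{-\ell}=o(1)$, no run of continuing actions is longer than $\ell$. Each run is then the beginning of an independent fragment. Its entry state can be generated from its first state and the random entry action, because $\pi$ is symmetric. A fragment learner can therefore simulate the given learner, with $O(K+\log H)$ further bits to remember the last state and the step count. It uses at most $\Lambda^{1-\delta/2}$ bits and $\Lambda^{2\xi}$ fragments.

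By Lemma 4.3(b), the losses of any one policy under two distinct secrets add up to at least $c_0/20>2\epsilon_0$, from its first action alone. So an $\epsilon_0$-optimal policy identifies $\theta$. By Lemma 4.3(c), this has probability at most $1/5+o(1)$ for a uniformly chosen secret. □

## 5 Summary and Conclusion

We have shown that exact re-evaluation of λ-returns in an LCS requires storage that grows with the trajectory whenever $\lambda<1$, as Drugowitsch and Barry conjectured. More importantly, no change of algorithm removes the need for storage. There are exactly representable problems on which a learner that receives short fragments must either hold nearly as many bits as a replay buffer or use superpolynomially many samples. The same mixing weights can be learned with one number per classifier when sufficiently long returns are available, so the cost is due to bootstrapping.

These are worst-case statements. Our mixing weights differ by factors of $e^{O(\ln^2\Lambda)}$, which corresponds to errors in $\{1,2,4,8\}$ and $\nu=O(\ln^2\Lambda)$. We treat them as parameters, and do not claim that they arise from the classifiers' actual mean squared errors. Whether the bound survives for weights of bounded ratio remains open, as does the computational cost of learning with replay.

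The lower bound also does not cover a learner that chooses its own actions and can collect long on-policy returns. For evaluating a policy whose value function has bounded depth, Theorem 3.1 shows that such returns are a sufficient substitute for replay.
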